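# The Price of Two-Bin Selection in Private Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Zhang and Khalili (2024) quantize a scalar privately by selecting one bin on each side of it, independently, and rounding to one of the two without bias. We ask how the best mechanism of this form compares with quantizing and privatizing one after the other. For uniform inputs and mean absolute error, we show that its excess error is quadratically larger in two different limits. With $m\ge3$ bins fixed, privacy adds $(\kappa_m+o(1))e^{-\epsilon/2}$ to the error of the best selection mechanism, and we identify $\kappa_m$. Rounding followed by randomized response adds only $O(e^{-\epsilon})$. With $\epsilon$ fixed, selection mechanisms converge to the optimum over all unbiased private quantizers at the exact rate $\Theta(1/m)$, whereas privatizing and then rounding achieves $O(1/m^2)$. We also show that the linear objective used to tune these mechanisms leads to the wrong exponent in $\epsilon$, and we classify the mechanisms that are continuous in the input.

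## 1 Introduction

In federated learning, a client often has to report a real number with few bits and under differential privacy (DP). Because the server averages the reports, they should also be unbiased.

There are three common ways to meet these requirements: 1) round the input to a grid and apply randomized response, or an optimized channel as in the *Minimum Variance Unbiased* mechanism (MVU) [Chaudhuri et al., 2022]; 2) run a numerical DP mechanism and round its output [Zhao et al., 2021]; 3) randomize the quantizer itself, as in the *Randomized Quantization Mechanism* (RQM) [Youn et al., 2023].

Cai et al. [2024] developed the third approach into a large family, which we call *selection mechanisms*. Such a mechanism draws a bin on the left of the input and, independently, a bin on the right. The two distributions depend only on which adjacent bins enclose the input. It then rounds to one of the selected bins. The family contains RQM, their exponential variant ERM, and their mechanism OPTM, which is tuned by linear programming.

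This paper asks what is lost by insisting on this form, even if all bins and all selection probabilities are chosen perfectly. We find two losses.

The first arises near the end of a cell. To output a remote left bin there, the mechanism must select that bin and also skip the nearest right bin. Privacy depends on the product of these two probabilities, while the error depends on their sum. The second arises inside a cell. Every output probability drifts as the input moves, so it cannot stay at the limits that privacy allows.

Our contributions are the following.

1. For a fixed number of bins, we determine the leading cost of privacy, including its constant. Selection needs asymptotically **twice the privacy budget** of approach 1 to reach the same excess error. We also determine this cost up to absolute constants for all $3\le m\le e^{\epsilon/2}$ (Theorem 1).
2. For every fixed $\epsilon$, we prove that selection mechanisms approach the unrestricted optimum with a gap of exactly $\Theta(1/m)$. Counting $\log_2m$ bits for $m$ bins, they need at least **twice the bits** of approach 2, asymptotically (Theorem 2).
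3. We show that minimizing the linear objective of Cai et al. gives error $\Theta(e^{-\epsilon/3})$, although the family achieves $O(e^{-\epsilon/2})$ (Theorem 3).
4. We show that the only continuous selection mechanisms are versions of RQM with bin-dependent retention probabilities. Their error is at least $2/(3\epsilon+6)$ (Theorem 4).

## 2 Related Works

**Private quantization.** Cai et al. [2024] bound the privacy loss and error of ERM and evaluate OPTM numerically. Their error bound decays only inversely with the privacy parameter, and they give no lower bound. Youn et al. [2023] suggest giving each bin of RQM its own retention probability. Theorem 4 limits what this can achieve.

**Unbiased local privacy.** Standard mechanisms include the two-output mechanism of Duchi et al. [2018] and the piecewise mechanism of Wang et al. [2019]. For worst-case variance, Baek et al. [2026] compute mechanisms with certified optimality gaps, and Park et al. [2026] find the exact optimum for $\epsilon\le0.712$. These results concern unrestricted mechanisms. We know of no earlier result on the optimum within the selection family.

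**Two-point representations.** Writing a centered law as a mixture of two-point laws is a classical solution of the Skorokhod embedding problem [Obłój, 2004]. Hirsch et al. [2011] treat the case where the two points are independent. Lemma 1 is a finite version of that representation, and we do not claim it as new. Our proof of Lemma 4 uses the window shape of the piecewise mechanism and the sign-change argument of Karlin and Novikoff [1963].

## 3 Problem Formulation

Inputs lie in $[-1,1]$, and $X$ is uniform on this interval, as in the main benchmark of Cai et al. A mechanism $\mathcal M$ has bins $B_1<\dots<B_m$ and outputs the bin $y$ with probability $p_x(y)$. It is unbiased if $\mathbb E\mathcal M(x)=x$ for all $x$. Its error is
$$\operatorname{err}(\mathcal M)=\mathbb E|\mathcal M(X)-X|.$$
Throughout, we write
$$N=m-1,\qquad \lambda=e^{\epsilon},\qquad s=e^{-\epsilon/2},\qquad u(t)=\frac t{1+t}.$$

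### 3.1 Background: differential privacy

The mechanism is $\epsilon$-DP if $p_x(y)\le\lambda p_{x'}(y)$ for all $x,x',y$. With the *floor* $\mu(y)=\inf_xp_x(y)$, this gives
$$\mu(y)\le p_x(y)\le\lambda\mu(y).\tag{1}$$
Conversely, (1) with any $\mu$ implies $\epsilon$-DP.

We call an unbiased $\epsilon$-DP mechanism with finitely many bins a *quantizer*. Every quantizer has $B_1<-1$ and $B_m>1$. Let $V_m(\epsilon)$ be the infimum of the error over $m$-bin quantizers, and let $V(\epsilon)=\inf_mV_m(\epsilon)$.

### 3.2 Selection mechanisms

A selection mechanism assigns to each cell $[B_j,B_{j+1})$ a law $\alpha$ on $\{B_1,\dots,B_j\}$ and a law $\beta$ on $\{B_{j+1},\dots,B_m\}$. For an input $x$ in this cell, it takes two steps.

1. Draw $B_l\sim\alpha$ and $B_r\sim\beta$ independently.
2. Output $B_l$ with probability $(B_r-x)/(B_r-B_l)$, and $B_r$ otherwise.

Let $S_m(\epsilon)$ be the infimum of the error over all $\epsilon$-DP selection mechanisms with $m$ bins. We impose no symmetry, and the bin values are free. Bins that are never selected are allowed, so $S_m$ is nonincreasing in $m$.

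At a single input, the two steps impose no restriction.

**Lemma 1.** *Let $Q$ be a finitely supported law with mean $x$ and no atom at $x$. There is exactly one pair of laws, $\alpha$ on $(-\infty,x)$ and $\beta$ on $(x,\infty)$, for which the two steps have output law $Q$ at $x$.*

An atom at $x$ can be added by selecting $B_l=x$ with the corresponding probability. Any loss therefore comes from using one independent pair for a whole cell.

### 3.3 Two-stage baselines

The first baseline is unbiased generalized randomized response [Chaudhuri et al., 2022]. The second rounds the output of a nearly optimal quantizer. Both bounds are elementary.

**Lemma 2.** *(a) Rounding and then privatizing gives $V_m(\epsilon)\le\frac2{3N}+\frac{3m}{\lambda-1}$.*

*(b) For $m\ge4$, privatizing and then rounding gives $V_m(\epsilon)\le V(\epsilon)+\frac{\lambda}{2(m-3)^2}$. It suffices to use $m-2$ equally spaced bins from $-1$ to $1$ and two bins $\pm T$, with $T$ sufficiently large.*

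The term $2/(3N)$ is the error of non-private stochastic rounding on the uniform grid.

## 4 Optimal Selection

### 4.1 Performance measure

Inside a cell, a left bin $y$ and a right bin $z$ have output probabilities
$$p_x(y)=\alpha(y)\,\mathbb E\frac{B_r-x}{B_r-y},\qquad p_x(z)=\beta(z)\,\mathbb E\frac{x-B_l}{z-B_l}.\tag{2}$$
These are affine in $x$, and their slopes have absolute values
$$g(y)=\alpha(y)\,\mathbb E\frac1{B_r-y},\qquad g(z)=\beta(z)\,\mathbb E\frac1{z-B_l}.\tag{3}$$

The bins cut $[-1,1]$ into $n\le N$ intervals, of lengths $h_j$. On the interval $[t,t+h_j]$, write $B_l=t-h_ja$ and $B_r=t+h_j+h_jb$. The *offsets* $a,b\ge0$ are independent random variables.

**Lemma 3.** *Every selection mechanism satisfies*
$$\operatorname{err}(\mathcal M)=\sum_j\frac{h_j^2}6+\sum_j\frac{h_j^2}3\psi_j,\qquad \psi_j=\mathbb E\frac{a+b+3ab}{1+a+b}.\tag{4}$$
*On interval $j$, the infimum of the output probability of the left bin with offset $a_0$ is*
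$$\Pr(a=a_0)\,\mathbb E\frac b{1+a_0+b},\tag{5}$$
*and symmetrically for right bins.*

### 4.2 A fixed number of bins

For large $\epsilon$, the bins of a good mechanism are almost uniform, and (5) must be at least about $s^2$. This leads to a second-order cone program for each interval. For $k,l\ge1$, let $\Gamma(k,l)$ be the minimum of
$$\sum_{a=1}^kA_au(a)+\sum_{b=1}^lD_bu(b)$$
over nonnegative $A,D$ such that, for all $a$ and $b$,
$$A_a\sum_{b'=1}^l\frac{b'D_{b'}}{1+a+b'}\ge1,\qquad D_b\sum_{a'=1}^k\frac{a'A_{a'}}{1+a'+b}\ge1.\tag{6}$$
Define
$$\kappa_m=\frac4{3N^2}\Big(2\sqrt{2N(N-1)}+\sum_{k=1}^{N-2}\Gamma(k,N-1-k)\Big).$$

**Theorem 1 (Cost of privacy).** *(i) For every fixed $m\ge3$, as $\epsilon\to\infty$,*
$$S_m(\epsilon)=\frac2{3N}+(\kappa_m+o(1))\,e^{-\epsilon/2}.$$
*(ii) With absolute constants, for all $3\le m\le e^{\epsilon/2}$,*
$$S_m(\epsilon)-\frac2{3N}=\Theta\Big(\frac{e^{-\epsilon/2}}{\sqrt m}+me^{-\epsilon}\Big).$$

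For fixed $m$, an excess error of $\eta$ thus requires $\epsilon=2\log(1/\eta)+O(1)$. By Lemma 2(a), the baseline needs only $\log(1/\eta)+O(1)$. Part (ii) shows that the square-root term dominates until $m$ reaches order $e^{\epsilon/3}$.

**Example 1.** We have $\kappa_3=4/3$. Since $\Gamma(1,1)=\sqrt3$, we also have $\kappa_4=20\sqrt3/27$. The best two-bit selection mechanism therefore has error $2/9+(1.283\ldots+o(1))e^{-\epsilon/2}$. The baseline has error at most $2/9+12/(e^\epsilon-1)$.

### 4.3 A fixed privacy budget

We next let $m$ grow. The main step is to show that nearly optimal quantizers cannot concentrate on a few values.

**Lemma 4.** *Fix $\epsilon>0$, and let $\mathcal M_n$ be quantizers with $\operatorname{err}(\mathcal M_n)\to V(\epsilon)$. The laws of $\mathcal M_n(0)$ are tight, and each weak limit has infinitely many support points in $(-1,1)$.*

**Theorem 2 (Cost of finitely many bins).** *For every $\epsilon>0$ there are constants $0<c_\epsilon\le C_\epsilon$ such that, for all $m\ge2$,*
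$$\frac{c_\epsilon}m\le S_m(\epsilon)-V(\epsilon)\le\frac{C_\epsilon}m.$$

The upper bound shows that the family can approach the error of every quantizer. The lower bound and Lemma 2(b) show that, at every privacy level and for all large $m$, privatizing and then rounding beats every selection mechanism with the same number of bins. An excess error of $\eta$ takes $\Theta(1/\eta)$ bins with selection and $O(1/\sqrt\eta)$ bins without it.

## 5 Discussion

**The linear objective.** The linear program of Cai et al. minimizes the upper bound
$$W(\mathcal M)=\tfrac12\mathbb E(B_r-B_l)\ge\operatorname{err}(\mathcal M),$$
where the expectation includes $X$. Because the two selections are independent, $W$ also bounds the average standard deviation. This changes the exponent.

**Theorem 3.** *Every $\epsilon$-DP selection mechanism satisfies*
$$\operatorname{err}(\mathcal M)\,W(\mathcal M)^2\ge e^{-\epsilon}/256.$$
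*For $e^\epsilon\ge32$, the infimum of $W$ is $\Theta(e^{-\epsilon/3})$. Every mechanism whose $W$ is within a constant factor of this infimum has error $\Theta(e^{-\epsilon/3})$.*

Theorem 1(ii) with $m=\lfloor e^{\epsilon/2}\rfloor$ gives error $O(e^{-\epsilon/2})$. Minimizing $W$ thus loses a factor $\Omega(e^{\epsilon/6})$, even under the exact privacy constraints. This statement concerns the objective. OPTM also tightens the constraints and tunes its bins by grid search, and we make no claim about its rate.

**Continuity and metric privacy.** Cai et al. observe that the output probabilities can jump at the bins. These jumps are the only way to leave the RQM class.

**Theorem 4.** *Suppose an $\epsilon$-DP selection mechanism has $p_x$ continuous on $(-1,1)$. Then on $(-1,1)$ it is stochastic rounding on a random set of bins, formed independently of $x$ as follows. Each bin $B_i\in(-1,1)$ is retained with some probability $q_i$, one bin is drawn from those at most $-1$, and one from those at least $1$. All these choices are independent. Moreover,*
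$$\operatorname{err}(\mathcal M)\ge\frac2{3(\epsilon+2)}.$$

Jumps are therefore necessary for an exponentially small error. Metric DP, on which the vector extension of Cai et al. is based, forces continuity and so excludes them.

**Cells finer than the alphabet.** The construction for Theorem 2 outputs only $O(\sqrt m)$ of its $m$ bins. The others only mark where the selection distributions change. If such markers are not charged to the communication budget, then $n$ output values give excess error $O_\epsilon(1/n^2)$. The loss in bits is thus caused by tying the cells to the alphabet, and separating them removes it.

## 6 Numerical Comparison

The theorems do not give useful numerical constants for small $m$ and $\epsilon$. In that range, the baseline of Lemma 2(a) already improves on the reported results. With three bins, its error is exactly
$$1+\frac2{\lambda-1}-\frac{2\lambda+1}{3(\lambda+2)}.\tag{7}$$

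| Mechanism | Bins | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=1.5$ |
|---|---|---|---|---|
| OPTM, as reported by Cai et al. | 4 | 3.904 | 1.882 | 1.179 |
| Rounding, then randomized response, by (7) | 3 | 3.690 | 1.709 | 1.062 |

The first row need not equal $S_4(\epsilon)$, since OPTM optimizes a proxy.

## 7 Conclusion

Independent two-bin selection can approach the best unbiased private quantizer, but its excess error decays quadratically more slowly than that of simple two-stage mechanisms. This holds in $e^{-\epsilon}$ for fixed $m$, and in $1/m$ for fixed $\epsilon$.

Two questions remain open: (i) whether the constants in Theorem 2 can be chosen uniformly for $\epsilon\ge1$; (ii) whether $m(S_m(\epsilon)-V(\epsilon))$ converges.

## A Proofs

### Proof of Lemma 1

Sinkhorn [1967] proved the following. Given a positive matrix $K$ and positive row and column sums with equal totals, there are positive vectors $\alpha,\beta$ such that $\alpha(y)K(y,z)\beta(z)$ has these sums. They are unique up to $(\alpha,\beta)\mapsto(t\alpha,\beta/t)$.

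By (2), the supports of $\alpha$ and $\beta$ must be the two sides of the support of $Q$. On these sets put $K(y,z)=(x-y)(z-x)/(z-y)$. The equations $p_x=Q$ say that $\alpha(y)K(y,z)\beta(z)$ has row sums $(x-y)Q(y)$ and column sums $(z-x)Q(z)$. The totals agree because $Q$ has mean $x$, so a solution exists. Adding the equations $p_x=Q$ gives $(\sum\alpha)(\sum\beta)=1$. Exactly one rescaling therefore makes both vectors probability laws. ∎

### Proof of Lemma 2 and of (7)

(a) Round $x$ stochastically on the uniform $m$-point grid in $[-1,1]$. This has error $2/(3N)$. With probability $m/(\lambda-1+m)$, replace the result by a uniform grid point. Then multiply by $1+m/(\lambda-1)$. The output is unbiased, and all probabilities lie between $1/(\lambda-1+m)$ and $\lambda/(\lambda-1+m)$. The last two steps add at most $2m/(\lambda-1)$ and $m/(\lambda-1)$ to the error.

For $m=3$ and $x\in[0,1]$, the only output above $x$ is $B=(\lambda+2)/(\lambda-1)$. The error at $x$ is therefore $2(B-x)(1+(\lambda-1)x)/(\lambda+2)$. Integrating gives (7).

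(b) Take any quantizer, and let $T$ exceed the absolute values of its bins. Round its output stochastically to the stated bins. This preserves privacy and unbiasedness. Rounding an output outside $[-1,1]$ does not change the error at any $x\in[-1,1]$.

For an output $y\in[-1,1]$ with rounded value $\hat y$, the function $\mathbb E|\hat y-x|-|y-x|$ is nonnegative. Its integral over $x$ is $\operatorname{Var}\hat y\le(m-3)^{-2}$. By (1), the error grows by at most $\frac12\sum_y\lambda\mu(y)(m-3)^{-2}$, and $\sum_y\mu(y)\le1$. ∎

### Proof of Lemma 3

At $x=t+h_j\xi$, the error given the offsets is $2h_j(\xi+a)(1-\xi+b)/(1+a+b)$. Since
$$\int_0^1(\xi+a)(1-\xi+b)\,d\xi=\frac{1+a+b}6+\frac{a+b+3ab}3,$$
we obtain (4). Letting $\xi\uparrow1$ in (2) gives (5). ∎

### Proof of Theorem 1

Put $\theta=\sqrt{N(N-1)/2}$, so that $\sum_{b=1}^{N-1}b=\theta^2$. We use
$$\sum_j\frac{h_j^2}6=\frac2{3n}+\sum_j\frac{(h_j-2/n)^2}6,\qquad \psi_j\ge\max\{\mathbb Eu(a),\mathbb Eu(b)\}+3\,\mathbb E\frac{ab}{1+a+b}.\tag{8}$$

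**Lower bound in (i).** It suffices to consider sequences with $s\to0$ and error $2/(3N)+O(s)$. By (4) and (8), eventually $n=N$, and also $h_j\to2/N$ and $\psi_j=O(s)$.

In the first interval the left bin must be $B_1$, so its offset is a constant $\delta=O(s)$. The same holds for $B_m$ in the last interval. The bins thus converge to the uniform grid, and all offsets converge to integers. By (8), every bin other than the nearest on its side is selected with probability $O(s)$.

It follows that $\sup_xp_x(y)\to1$ for each bin $y$. Privacy gives $\mu(y)\ge(1-o(1))s^2$. Pass to a subsequence on which each of the $O(s)$ quantities above, divided by $s$, converges.

For $2\le j\le N-1$, let $A_a$ and $D_b$ be the limits of the rescaled selection probabilities in interval $j$. By (5), they satisfy (6) with $k=j-1$ and $l=N-j$. Both offsets are nonzero with probability $O(s^2)$, so
$$\psi_j/s\to\sum_aA_au(a)+\sum_bD_bu(b)\ge\Gamma(j-1,N-j).$$
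In the first interval, let $\delta/s\to\delta_0$. Then (5) gives $D_b\delta_0\ge1+b$, and
$$\psi_1/s\to\delta_0+\sum_bD_bu(b)\ge\delta_0+\theta^2/\delta_0\ge2\theta.$$
The last interval is symmetric. Substituting into (4) gives the lower bound with constant $\kappa_m$.

**A construction.** Let $\sigma=s(1+Ns)$ and $\delta=\sigma\theta$. Take the uniform grid and move its two end bins outward by $2\delta/N$. We label bins by their integer offsets before this move.

In each inner interval, take a feasible point of (6). Select offset $a\ge1$ with probability $\sigma A_a$ and offset $b\ge1$ with probability $\sigma D_b$. In the first interval, select offset $b\ge1$ with probability $\sigma(1+b)/\theta$, and mirror this in the last interval. The remaining probability goes to the nearest bin. Assume that
$$\delta\le1\text{ and each nearest bin has selection probability at least }1/2.\tag{9}$$

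We check privacy using (5).

- In an inner interval, the move reduces each ratio in (6) by a factor of at most $1+\delta$. Each non-nearest bin thus has output probability at least $\sigma^2/(1+\delta)$.
- In the first interval, the bin with $b\ge1$ has output probability at least $\frac{\sigma(1+b)}\theta\cdot\frac\delta{1+b+2\delta}\ge\frac{\sigma^2}{1+\delta}$.
- In the first interval, $B_1$ has output probability at least $\frac{2\sigma}{\theta(2+\delta)}\ge\frac{\sigma^2}{1+\delta}$, since $\delta\le1$.
- For every other nearest bin, (5) is at least its value for the next bin on the same side, by (9).

The last interval is symmetric to the first. Since $\delta\le N\sigma$, we have $\sigma^2/(1+\delta)\ge s^2$. All output probabilities lie in $[s^2,1]$, so the mechanism is $\epsilon$-DP.

**Upper bound in (i).** Use minimizers for $\Gamma$. For small $s$, (9) holds. The inner intervals have $\psi_j=s\Gamma(j-1,N-j)+O(s^2)$, and $\psi_1=\psi_N=2s\theta+O(s^2)$. Now apply (4).

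**Upper bound in (ii).** First let $Ns\le1/8$. In an inner interval, suppose by symmetry that $k\le l$. Put $w=\sqrt{2Nl/k}$, $A_a=w/k$ and $D_b=w/l$. This is feasible because $A_aD_b=2N/k^2$ and $1+a+b\le N$.

Since $w\le N\sqrt{2/k}$ and $\sum_b(1+b)/\theta\le2\theta$, condition (9) holds. Bounding $ab/(1+a+b)$ by $a\le k+1$, we get
$$\psi_j\le2\sigma w+3\sigma^2w^2(k+1)=O\big(sN/\sqrt k+s^2N^2\big).$$
Also $\psi_1=\psi_N\le4\delta+2\sigma\theta=O(sN)$. Summing in (4) bounds the excess by $O(s/\sqrt N+Ns^2)$.

If $Ns>1/8$, then $ms^2>s/8$, and it suffices to achieve error $O(s)$. For $s\le1/16$, use the construction with $\lfloor1/(8s)\rfloor$ intervals. For $s>1/16$, use the two bins $\pm\coth(\epsilon/2)$. Their error is at most $2$, because $e^{\epsilon/2}\ge3$.

**Lower bound in (ii).** For $N<64$, the claim follows from (i) and the monotonicity of $S_m$ in $\epsilon$, since $s/\sqrt m+ms^2\le2s$. Let $N\ge64$. We may assume that the error is at most $1/N$. Otherwise the excess is at least $1/(3N)$, while $s/\sqrt m+ms^2\le2/m$. By (4), every $h_j$ is then at most $1/2$.

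Fix an interval $j$. One of $[-1,-3/4]$ and $[3/4,1]$ is at distance at least $1/2$ from it. Call that set $J$, and suppose by symmetry that it is on the left. Let $F$ be the set of bins within $16/N$ of $J$. By Markov's inequality and (1),
$$\frac1{16}\le\Pr\Big(X\in J,\ |\mathcal M(X)-X|\le\frac{16}N\Big)\le\lambda\mu(F)\frac{16}N.$$
Hence $\mu(F)\ge\phi:=Ns^2/256$. Bins in $F$ have offsets $a\ge1/(4h_j)\ge1/2$. By (5) and independence,
$$\phi\le\mathbb E\Big[\mathbf 1_{B_l\in F}\frac b{1+a+b}\Big]\le\min\Big\{3\,\mathbb Eu(a)\,\mathbb Eu(b),\ 4h_j\,\mathbb E\frac{ab}{1+a+b}\Big\}.$$
By (8), $\psi_j\ge\sqrt{\phi/3}+3\phi/(4h_j)$. By (4), the excess is at least $\frac4{3N}\sqrt{\phi/3}+\phi/2$, which has the required order. ∎

### Proof of Lemma 4

Privacy gives $\mathbb E|\mathcal M_n(0)|\le\lambda(\operatorname{err}(\mathcal M_n)+1)$, so the laws are tight.

**Step 1: a relaxation.** A *scheme* consists of an $\epsilon$-DP variable $Z$ with finitely many real values, a constant $v\ge0$, and functions $v_\pm(x)\in[v,\lambda v]$ such that $\mathbb E_xZ+v_+-v_-=x$. Its cost at $x$ is
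$$e(x)=\mathbb E_x|Z-x|+v_++v_-=2v_-+2\mathbb E_x(x-Z)_+=2v_++2\mathbb E_x(Z-x)_+.\tag{10}$$

Every scheme has $\mathbb Ee(X)\ge V$. To see this, output $Z/(1-\eta)$ with probability $1-\eta$. Otherwise output $\pm T$ with probabilities $v_\pm/(\eta T)$, and $0$ with the remaining probability. For large $T$ this is a quantizer, and its error at $x$ is at most $e(x)+2\eta$.

**Step 2: a finite limit gives an optimal scheme.** Suppose that a weak limit has finitely many support points in $(-1,1)$. Replace $\mathcal M_n(x)$ by its equal mixture with $-\mathcal M_n(-x)$, which has the same error. Let $Z_n$ be the output clipped to $[-1,1]$, and put $v^n_\pm(x)=\mathbb E(\pm\mathcal M_n(x)-1)_+$. These form a scheme whose cost is the error of $\mathcal M_n$.

At $x=0$, the law of $Z_n$ converges to a law with finite symmetric support $\mathcal Z\subset[-1,1]$. Move $Z_n$ to the nearest point of $\mathcal Z$, breaking ties at random. The expected displacement tends to zero at $x=0$, and hence uniformly in $x$ by privacy. Along a subsequence, the floors of the moved variables converge to a symmetric $\mu$, and $\inf v_+^n=\inf v_-^n$ converges to some $v$.

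For each $x$, minimize (10) over laws $\mu\le P\le\lambda\mu$ on $\mathcal Z$ and numbers $v_\pm\in[v,\lambda v]$, subject to the mean constraint. By compactness this linear program is feasible, and its value is at most $\liminf\mathbb E|\mathcal M_n(x)-x|$. Its solution can be chosen piecewise affine in $x$. By Fatou's lemma, we obtain a scheme with $\mathbb Ee(X)\le V$. We will improve this scheme strictly, contradicting Step 1.

**Step 3: its form near zero.** The means of the laws $\mu\le P\le\lambda\mu$ fill an interval $[-x_0,x_0]$.

Suppose $x_0=0$. Then $e(x)\ge2|x|+2v$, and feasibility at $x=1$ gives $(\lambda-1)v\ge1$. Hence $\mathbb Ee(X)\ge B:=\coth(\epsilon/2)$. But the quantizer with bins $\pm B$ has error $B-1/(3B)$. So $x_0>0$.

Lay intervals of lengths $(\lambda-1)\mu(z)$ end to end, in increasing order of $z$. Slide a window of length $1-\sum_z\mu(z)$ along them. Each position defines a *window law*, which adds to $\mu(z)$ the covered length of the interval of $z$. The rightmost and leftmost window laws are the stochastically largest and smallest admissible laws. As the window moves right, the mean is continuous and nondecreasing, and runs from $-x_0$ to $x_0$.

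We claim that for $0<x<x_0$, it is optimal to take $v_\pm=v$ and a window law $P^*$ of mean $x$. If a feasible $P$ has mean below $x$, mix it with the rightmost law until its mean is $x$, and set $v_\pm=v$. The second expression in (10) does not increase. If its mean is above $x$, use the leftmost law and the third expression.

Now let $P$ have mean $x$, and let $y\le y'$ label the intervals containing the ends of the window. The measure $P-P^*$ is nonpositive strictly between $y$ and $y'$, and nonnegative outside $[y,y']$. Subtract from $z\mapsto|z-x|$ its chord through $y$ and $y'$, or a supporting line if $y=y'$. The result has the same signs and vanishes at $y$ and $y'$. Since $P-P^*$ annihilates affine functions, $\sum_z|z-x|(P-P^*)(z)\ge0$. This proves the claim.

Consider the last window position with mean zero. Just after it, the two ends lie in the interiors of the intervals of fixed points $y<y'$. Since $\mu$ is symmetric, the covered mass at that position has mean zero, so $y\le0\le y'$. If $y'=0$, all that mass is at $0$ and $y=0$, which is impossible. Thus $y'>0$.

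There are therefore $\tau>0$ and a closed interval $J\subset(0,y')$ of positive length with the following property. For $x\in J$, both $P^*(y)$ and $P^*(y')$ are at least $\tau$ away from their lower and upper limits.

**Step 4: splitting an atom.** For small $\delta>0$, replace $y'$ by $y'\pm\delta$ using a fair coin. Each new point has lower limit $\mu(y')/2$ and upper limit $\lambda\mu(y')/2$. The mean is unchanged. The cost changes only for $|x-y'|<\delta$, so its average rises by at most $\delta^2$.

For $x\in J$, move mass $\tau/4$ from $y'+\delta$ to $y'-\delta$. Also move mass
$$\zeta=\frac{\tau\delta}{2(y'-\delta-y)}$$
from $y$ to $y'-\delta$. The mean is again unchanged, and for small $\delta$ all limits are respected. By (10), the cost falls by $2\zeta(x-y)$. The average gain has order $\delta$ and exceeds $\delta^2$ for small $\delta$. This contradicts Step 1. ∎

### Proof of Theorem 2

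**Lower bound.** Suppose that selection mechanisms $\mathcal M_n$ with $m_n$ bins satisfy $m_n(\operatorname{err}(\mathcal M_n)-V)\to0$. Apply Lemma 4 and privacy along a subsequence. We obtain $\gamma>0$ and disjoint closed intervals $U_1<U_2<I<U_3$ in $(-1,1)$, of positive length, such that $p_x(U_i)\ge\gamma$ for all $x$, $i$ and large $n$.

Fix $x\in I$. A bin must be selected to be output, so $\alpha(U_1),\alpha(U_2),\beta(U_3)\ge\gamma$. By (3), $g(U_i)\ge\gamma^2/2$ for each $i$. Let $\hat g_i$ be the restriction of $g$ to $U_i$, normalized to mass one, and let $z_i$ be its mean. Write $z_2=(1-t)z_1+tz_3$, so that $t\ge\operatorname{dist}(U_1,U_2)/2$.

Let $d(x)$ be the distance from $x$ to the nearest bin or endpoint of $I$. Define
$$p'_x=p_x+\frac{\gamma^2}2d(x)\big(\hat g_2-(1-t)\hat g_1-t\hat g_3\big)\quad\text{for }x\in I,$$
and $p'_x=p_x$ elsewhere. The mass and mean are unchanged, and $|p'_x(y)-p_x(y)|\le d(x)g(y)$. Within distance $d(x)$ of $x$, the original probability of $y$ is affine with slope $\pm g(y)$. Hence $p'_x(y)$ lies in the closure of its range. So $p'$ satisfies (1) and is a quantizer.

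The error at $x$ is twice the expected positive part of the deviation. It therefore falls by
$$\gamma^2d(x)\,t\,(z_3-x)\ge c\,d(x),$$
with $c>0$ independent of $n$ and $x$. The bins cut $I$ into at most $m_n$ pieces, so $\int_Id\ge|I|^2/(4m_n)$. Thus $\operatorname{err}(\mathcal M_n)-V\ge c|I|^2/(8m_n)$, a contradiction.

**Upper bound.** We may take $m$ large. Below, $c$ and $C$ denote positive constants depending only on $\epsilon$.

*Step 1: a target quantizer.* Let $n=\lfloor\sqrt m\rfloor$ and $T_0=2\coth(\epsilon/2)$. Lemma 2(b) gives an $n$-bin quantizer $\mathcal K$ with error at most $V+C/m$. Its set of bins $\mathcal Y$ is a uniform grid together with $\pm T$, where $T>T_0+1$. Denote its output laws by $P_x$ and its floor by $\mu$. The error bound gives $\sum_y\mu(y)(1+|y|)\le C$.

There is $\gamma\in(0,1)$ such that, for all large $m$ and all $x$,
$$\mu\{y\in[-1,1]:|y-x|\ge\gamma\}\ge\gamma.\tag{11}$$
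Otherwise some weak limit of $P_0\le\lambda\mu$ would have at most one support point in $(-1,1)$, contrary to Lemma 4.

*Step 2: the cells.* For $x\in[-1,1]\setminus\mathcal Y$, put
$$\omega_x(y)=1+\sum_z\frac{\mu(z)}{|z-y|},\qquad H(x)=1+\sum_{y\in\mathcal Y}\mu(y)(1+|y|)\,\omega_x(y).$$
The first sum is over the $z\in\mathcal Y$ on the opposite side of $x$ from $y$. Both functions are constant between consecutive grid points. We have $\omega_x(y)\le n$ for $y\in\mathcal Y$, and $\omega_x(\pm T_0)\le2$.

The inputs that separate $y$ from $z$ form a set of length at most $|z-y|$. Hence $\int_{-1}^1\omega_x(y)\,dx\le3$ and $\int_{-1}^1H\le C$.

Split each grid interval $G$ into $\lceil m|G|H/(2\int H)\rceil$ equal cells. This gives at most $m/2+n$ cells, and each cell $I$ satisfies $|I|H\le C/m$. The bins of our mechanism are the cell endpoints, $\pm T$ and $\pm T_0$. For large $m$ there are at most $m$ of them.

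*Step 3: a law with slack.* In each cell $I$, choose an interior point $x_I$ where the error of $\mathcal K$ is at most its average over $I$. Write $\omega=\omega_{x_I}$. For a constant $A$ fixed below, put $\delta_y=A|I|\omega(y)$, which is at most $1$ for large $m$. For $y\in\mathcal Y$, define
$$\tilde P(y)=(1-\delta_y)P_{x_I}(y)+\delta_y\frac{1+\lambda}2\mu(y).$$
Then $\tilde P(y)$ lies in $[\mu(y),\lambda\mu(y)]$, at distance at least $\delta_y(\lambda-1)\mu(y)/2$ from both ends. Moreover,
$$\sum_y(1+|y|)\,|\tilde P(y)-P_{x_I}(y)|\le\lambda A|I|H\le CA/m.\tag{12}$$

Let $\eta=A'/m$. Let $Q$ equal $(1-\eta)\tilde P$ on $\mathcal Y$, and choose $Q(\pm T_0)$ so that $Q$ has mass one and mean $x_I$. By (12),
$$Q(\pm T_0)=\frac\eta2\Big(1\pm\frac{x_I}{T_0}\Big)+O(A/m).$$
Take $A'$ to be a sufficiently large multiple of $A$. Then both masses lie in $[\frac\eta{\lambda+1},\frac{\lambda\eta}{\lambda+1}]$, at distance at least $\frac\eta8\tanh(\epsilon/2)$ from both ends. In particular, $Q$ is a probability law. Represent it at $x_I$ by Lemma 1, and use the resulting pair $(\alpha,\beta)$ on all of $I$.

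*Step 4: the drift fits within the slack.* Let $L=x_I-B_l$ and $R=B_r-x_I$. By (11), $Q$ has mass at least $\gamma/4$ at distance at least $\gamma$ on one side of $x_I$, say the right. By (2),
$$\Pr(R\ge\gamma)\ge\gamma/4,\qquad \mathbb E\frac L{L+\gamma}\ge\gamma/4.$$
Hence $\mathbb Eu(L),\mathbb Eu(R)\ge c$. Since $R/(R+l)\ge u(R)/(1+l)$, and likewise for $L$, equation (2) shows that each bin $y$ is selected with probability at most $CQ(y)(1+|y-x_I|)$.

Insert this bound into (3), and use
$$\frac{(1+l)(1+r)}{l+r}\le\frac1{l+r}+1+r.$$
The law $Q$ has bounded first moment, $Q\le\lambda\mu$ on $\mathcal Y$, and $T_0\ge2$. We obtain
$$g(y)\le C_1Q(y)\,\omega(y)$$
for every bin. For large $m$, the constant $C_1$ does not depend on $A$ or $A'$.

Fix $A=2C_1\lambda/(\lambda-1)$. For $y\in\mathcal Y$, the drift $|I|g(y)$ is then at most the slack $(1-\eta)\delta_y(\lambda-1)\mu(y)/2$. For $y=\pm T_0$, the drift is $O(\eta/m)$, which is also within the slack. Thus (1) holds on all cells, with floor $(1-\eta)\mu$ on $\mathcal Y$ and $\eta/(\lambda+1)$ at $\pm T_0$. At the remaining input $x=1$, realize the law $\lim_{x\uparrow1}p_x$ by Lemma 1 and the remark after it.

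*Step 5: the error.* For fixed selected bins, the error $2(x-B_l)(B_r-x)/(B_r-B_l)$ is $2$-Lipschitz in $x$. By (12), the error anywhere in $I$ therefore exceeds the error of $\mathcal K$ at $x_I$ by at most $C/m$. Averaging over the cells gives $S_m\le\operatorname{err}(\mathcal K)+C/m\le V+C/m$, after enlarging $C$. ∎

### Proof of Theorem 3

Let $L=x-B_l$, $R=B_r-x$ and $w(x)=(\mathbb EL+\mathbb ER)/2$. By independence,
$$\operatorname{Var}\mathcal M(x)=\mathbb E(LR)=\mathbb EL\cdot\mathbb ER\le w(x)^2.$$
Since $W=\mathbb Ew(X)$, there are inputs $x_1\le-1/2$ and $x_2\ge1/2$ with $w(x_i)\le4W$. Every bin is at distance at least $1/2$ from one of them. Chebyshev's inequality gives $\sum_y\mu(y)\le128W^2$.

By (1), $\Pr(|\mathcal M(X)-X|\le t)\le128\lambda W^2t$. Integrating the complementary probability gives $\operatorname{err}\ge1/(256\lambda W^2)$. Since $\operatorname{err}\le W$, we also get $W\ge(256\lambda)^{-1/3}$.

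For the matching construction, let $h=1/\lfloor(\lambda/32)^{1/3}\rfloor$ and use the bins $h\mathbb Z\cap[-2,2]$. On each side, select the nearest bin with probability $1-h$, and otherwise a uniform bin on that side.

Every bin is selected with probability at least $h^2/4$. Also $\mathbb EL,\mathbb ER\ge h/2$, and any two bins are within distance $4$. By (2), every output probability is at least $h^3/32\ge1/\lambda$, so the mechanism is $\epsilon$-DP. It has $W\le3h/2=O(\lambda^{-1/3})$.

Finally, if $W=O(\lambda^{-1/3})$, then $1/(256\lambda W^2)\le\operatorname{err}\le W$ gives $\operatorname{err}=\Theta(\lambda^{-1/3})$. ∎

### Proof of Theorem 4

Let $(\alpha^-,\beta^-)$ and $(\alpha^+,\beta^+)$ be the selection laws to the left and to the right of a bin $B_i\in(-1,1)$. The one-sided limits of $p_x(B_i)$ at $B_i$ are $\beta^-(B_i)$ and $\alpha^+(B_i)$. By continuity they have a common value $q_i$. We have $q_i<1$, since otherwise privacy would force the output $B_i$ at every input.

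Condition the output law at $B_i$ on not being $B_i$. The resulting law is represented both by $(\alpha^-,\beta^-(\cdot\mid{>}B_i))$ and by $(\alpha^+(\cdot\mid{<}B_i),\beta^+)$. By the uniqueness in Lemma 1,
$$\alpha^+=q_i\delta_{B_i}+(1-q_i)\alpha^-,\qquad \beta^-=q_i\delta_{B_i}+(1-q_i)\beta^+,$$
where $\delta_{B_i}$ is the point mass at $B_i$. These are the recursions for the nearest retained bin on each side under independent retention. The left law of the first interval and the right law of the last interval supply the two outer bins.

Let $B_j$ be the first inner bin with $q_j>0$, if there is one. Its output probability is $q_j$ at $x=B_j$, and at most $q_j\prod_{i>j}(1-q_i)$ near $x=1$. Privacy gives $\sum_{i>j}q_i\le\epsilon$. In all cases, the number $K$ of retained inner bins therefore satisfies $\mathbb EK\le\epsilon+1$.

Given the retained set, (4) and (8) bound the error below by $2/(3(K+1))$. Jensen's inequality completes the proof. ∎
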